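# The Price of Federation in Average-Reward TD Learning: An Exact Characterization Free of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Temporal-Difference (TD) learning returns one value function to agents whose environments differ. Its limit is known to approach the agents' own solutions as the environments become identical. However, the known bounds degrade with the conditioning of the unknown dynamics, and they do not say how the limit compares with the best common approximation. In this paper, we determine the worst-case ratio between the two errors, which we call the price of federation. When the agents share their average-reward estimate, the price is infinite. When each agent centers its own rewards, it equals $1+\chi(\Phi)$, an explicit constant that depends only on the features. For tabular features, this is exactly the number of states. No estimator achieves a smaller constant when only the pooled problem is required to be well conditioned. These results follow from a description of all possible TD limits as the bounded cells of a hyperplane arrangement, valid without reversibility. We also find the sharp order of the tabular price at every level of heterogeneity.

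## I. Introduction

In Federated Reinforcement Learning (FRL), several devices interact with their own environments while a server combines their updates. Pooling reduces noise. It also lets one device supply information about states that another rarely visits. The cost is that a single model must serve environments that are never quite the same.

For policy evaluation by TD learning, the benefit is well understood. Wang et al. [2] proved a linear speedup in the number of agents for discounted rewards. Naskar et al. [1] did so for average rewards, using a universal stepsize, and [3] extends their result to Markovian data. The cost is less well understood. Each of these works bounds it through the inverse of a TD matrix or its condition number. Such bounds become arbitrarily large when some states are rare or mixing is slow. Personalized methods [4] avoid the cost, but their guarantees need every local problem to be well conditioned.

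The goal stated in [1] is to approximate all the agents' value functions at once. We therefore ask: *if a good common approximation exists, how much worse can the federated limit be?*

Our contributions are as follows. We show that the algorithm of [1] has *no finite approximation ratio*. Two agents with the same rewards and the same TD solution can jointly converge to an exponentially large multiple of that solution. Once each agent subtracts its own average reward, the worst-case ratio is *exactly* $1+\chi(\Phi)$, a constant independent of the dynamics. The linear speedup and the universal stepsize are retained, and this constant is *minimax optimal*. For tabular features on $n$ states and relative heterogeneity $\epsilon_p$, the ratio has order $1+n\min\{1,n\epsilon_p\}$.

To our knowledge, a ratio free of the dynamics is new even for one agent. The classical weighted-$\ell_2$ factors depend on the discount or on mixing [6], [7]. The sup-norm factor in [8] depends on the least singular value of the TD matrix.

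The closest mathematical precedent concerns weighted least squares. Its solutions are bounded uniformly over the weights, by the theorem of Dikin, Stewart and Todd (see [9]). They lie in the convex hull of the basic solutions [10], and their polyhedral geometry is studied in [11]. Forsgren and Sporre [12], [13] treat more general symmetric weight matrices, which cover reversible chains. A non-reversible chain gives a nonsymmetric system that is not of this form. Our key step is to show that non-reversibility nevertheless creates no new limits.

Section II formulates the problem, and Section III gives the algorithm and results. Sections IV and V contain the proofs. Section VI evaluates some examples, and Section VII concludes.

## II. Setup and Problem Formulation

We use the model of [1]. There are $N$ agents with a common state space $\mathcal S$ of size $n\ge2$, a common finite action space, and a common policy. For agent $i\in[N]$, the policy induces a transition matrix $P_i$ and an expected reward vector $R_i$.

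**A1 (Ergodicity).** Every $P_i$ is irreducible and aperiodic.

Let $d_i$ be the stationary distribution, $D_i=\operatorname{diag}(d_i)$ and $r_i^*=d_i^\top R_i$. The differential value function $V_i$ is defined, up to an additive constant, by
$$(I-P_i)V_i=R_i-r_i^*\mathbf 1. \tag{1}$$
In round $t$, agent $i$ sees a state $s_t^i\sim d_i$, an action drawn from the policy, the reward $X_t^i$, and a next state $\hat s_t^i$. Samples are independent across rounds and agents.

Values are approximated by $\Phi\theta$, where $\Phi\in\mathbb R^{n\times d}$ has rows $\phi(s)^\top$. Since constants are irrelevant, we measure errors by the span $\operatorname{sp}(f)=\max_s f(s)-\min_s f(s)$. Define
$$\operatorname{Err}(\theta)=\max_{i\in[N]}\operatorname{sp}(V_i-\Phi\theta),\qquad \operatorname{Opt}=\min_\theta\operatorname{Err}(\theta).$$
The *price* of an algorithm is the supremum of $\operatorname{Err}/\operatorname{Opt}$ at its limit, taken over the number of agents and their environments. We use the conventions $0/0=1$ and $x/0=\infty$ for $x>0$.

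As in [1], let
$$A_i=\Phi^\top D_i(I-P_i)\Phi,\qquad b_i=\Phi^\top D_iR_i,\qquad v_i=\Phi^\top d_i .$$
Let $A,b,v,r^*$ denote averages over the agents. Agent $i$'s own TD solution is $\theta_i^*=A_i^{-1}(b_i-v_ir_i^*)$.

## III. Proposed Algorithm and Main Results

> **Algorithm 1: Locally centered AvgFedTD(0)**
>
> **Input:** stepsizes $\beta_t=t^{-\beta}/4$, for any $\beta\in(0,1)$.
>
> **Initialize:** $\theta_1=0$, and $r_1^i=X_0^i$ for each agent.
>
> **For** $t=1,\dots,T$:
>
> 1. Agent $i$ sends $\delta_t^i=\phi(s_t^i)\big[X_t^i-r_t^i+(\phi(\hat s_t^i)-\phi(s_t^i))^\top\theta_t\big]$.
> 2. Agent $i$ sets $r_{t+1}^i=r_t^i+(X_t^i-r_t^i)/(t+1)$.
> 3. The server broadcasts $\theta_{t+1}=\theta_t+\frac{\beta_t}{N}\sum_i\delta_t^i$.
>
> **Output:** $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$.

The one substantive change from [1] is in Step 1, where [1] subtracts the server's average of the $r_t^i$. The limits of their algorithm and of Algorithm 1 are, respectively,
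$$\theta^*=A^{-1}(b-vr^*),\qquad \theta^\dagger=A^{-1}\frac1N\sum_i(b_i-v_ir_i^*).$$
Centering within groups is a familiar device in statistics, and we claim no novelty for it. Our subject is its exact effect on the limit.

We use the following assumptions.

**A2 (Heterogeneity bound).** For some $\epsilon_p\in(0,1)$ and $\kappa=1+\epsilon_p$, we have $P_j(s,s')\le\kappa P_i(s,s')$ for all $i,j$ and $s\ne s'$.

**A3 (Bounded rewards).** $|X_t^i|\le R_{\max}$.

**A4 (Features).** $\Phi$ has full column rank, $\|\Phi\|\le1$, and $\mathbf 1$ is not in its column space.

Assumptions A1, A3 and A4 are in force throughout. Assumption A2 is the transition condition of [1], written for the induced chains, and it is imposed only where stated. We call $\Phi$ *tabular* if $d=n-1$. In that case, every function is representable up to a constant.

The constant governing our results is
$$\chi(\Phi)=\max\big\{\operatorname{sp}(\Phi\theta):\ |\psi_k^\top\theta|\le1\text{ for }k=1,\dots,d\big\}. \tag{2}$$
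The maximum is over $\theta$ and over all bases $\psi_1,\dots,\psi_d$ of $\mathbb R^d$ formed from differences $\phi(s)-\phi(s')$. Such bases exist by A4. There are finitely many, so $\chi=\chi(\Phi)$ is finite.

**Table I. Constants used in the analysis.**

| Constant | Definition |
|---|---|
| $\lambda$ | any positive lower bound on $\lambda_{\min}\big((A+A^\top)/2\big)$ |
| $\lambda_0$ | $\lambda_{\min}\big(\sum_k\psi_k\psi_k^\top\big)/(16d)$, for a fixed basis attaining (2) |
| $K(\epsilon_p)$ | $1+(\chi-1)(1-\kappa^{-n})$ |
| $C$ | any quantity depending only on $(\beta,\lambda)$ and, for fixed $\beta$, bounded by a polynomial in $1/\lambda$ |

We can now state our main result.

**Theorem III.1 (Exact price).**

*(a) For all $N$ and all environments, $\operatorname{Err}(\theta^\dagger)\le(1+\chi)\operatorname{Opt}$. Moreover, for every $T\ge1$,*
$$\mathbb E\operatorname{Err}(\bar\theta_T)\le(1+\chi)\operatorname{Opt}+CR_{\max}\Big(\frac1T+\frac1{\sqrt{NT}}\Big).$$

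*(b) Let $N\ge d+1$, $0<\lambda\le\lambda_0$ and $0<\zeta\le R_{\max}/(1+\chi)$. Let $\mathfrak F$ be the class of problems with $\operatorname{Opt}\le\zeta$ and $(A+A^\top)/2\succeq\lambda I$. For every $T$, every estimator $\hat V\in\mathbb R^n$ based on all agents' samples from rounds $0,\dots,T$ satisfies*
$$\sup_{\mathfrak F}\ \mathbb E\operatorname{sp}(\hat V-V_1)\ge(1+\chi)\zeta .$$

*Consequently, the price of Algorithm 1 is exactly $1+\chi$. For tabular features, it is exactly $n$.*

**Remark III.2.** The estimator in (b) sees all raw data and may be personalized to agent 1. Even so, its worst-case error is no smaller than that of Algorithm 1 as $T\to\infty$. The class $\mathfrak F$ asks only that the agents explore well collectively, in the spirit of [5].

The upper bound comes from a description of all possible limits. Fix $V_1,\dots,V_N$. Say that $\theta$ and $\theta'$ lie in the same *cell* if, for every $i$, the residuals $V_i-\Phi\theta$ and $V_i-\Phi\theta'$ rank the states in the same way, ties included. These are the cells cut out by the hyperplanes
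$$(\phi(s)-\phi(s'))^\top\theta=V_i(s)-V_i(s'). \tag{3}$$
Let $\mathcal B(V_1,\dots,V_N)$ be the union of the bounded cells.

**Theorem III.3 (All possible limits).** *Let the environments range over all those with differential value functions $V_1,\dots,V_N$. The closure of the resulting set of limits $\theta^\dagger$ is $\mathcal B(V_1,\dots,V_N)$. The closure is unchanged if only symmetric transition matrices are allowed.*

We next describe how much A2 helps.

**Theorem III.4 (Effect of heterogeneity).** *Suppose A2 holds.*

*(a) For every $\theta$, and in particular for $\theta=\theta_i^*$,*
$$\operatorname{sp}\big(\Phi(\theta^\dagger-\theta)\big)\le K(\epsilon_p)\max_j\operatorname{sp}\big(\Phi(\theta_j^*-\theta)\big).$$

*(b) For tabular features, the price $\Pi$ of Algorithm 1 under A2 satisfies*
$$\max_{2\le m\le n}(n-m)\frac{\kappa^{m-1}-1}{\kappa^{m-1}+1}\ \le\ \Pi\ \le\ 2+(n-2)(1-\kappa^{-n}).$$
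*Hence $\Pi$ is within universal constant factors of $1+n\min\{1,n\epsilon_p\}$. The lower bound needs only two agents.*

*(c) Let $N=n$, $0<\zeta\le R_{\max}$ and $k=\lceil\log(2n^2(T+1))/\log\kappa\rceil$. For every estimator, there is a tabular problem with $\operatorname{Opt}\le\zeta$ and $(A+A^\top)/2\succeq I/(4n^4)$ on which*
$$\mathbb E\operatorname{sp}(\hat V-V_1)\ge\frac{n-1-k}{4k}\,\zeta .$$

**Remark III.5.** The tabular price stays bounded if and only if $\epsilon_p=O(n^{-2})$. For fixed $\epsilon_p$, it is $n(1-o(1))$. In that regime, (c) shows that no estimator using polynomially many samples improves on it by more than a factor $O(\log n)$.

Sharing the average-reward estimate destroys these guarantees.

**Theorem III.6 (Shared centering).** *Fix $\epsilon_p\in(0,1)$. Each of the following occurs with two agents satisfying A2.*

*(a) For any $\Phi$, one can have $\operatorname{Opt}=0$ while $\operatorname{Err}(\theta^*)$ is arbitrarily large.*

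*(b) For even $n$, with identical rewards and one feature, one can have $\theta_1^*=\theta_2^*\neq0$ and*
$$\theta^*=\frac{(1+\kappa^{n/2})^2}{4\kappa^{n/2}}\ \theta_1^* .$$

*(c) For the environments in (b) and tabular features,*
$$\frac{\operatorname{Err}(\theta^*)}{\operatorname{Err}(0)}\ge\frac{\kappa^{n/2}-\kappa^{-n/2}}{4n}-1 .$$

This does not contradict [1], because $\|A^{-1}\|$ is large in these examples. It shows that the dependence on the dynamics in their bound cannot be removed by a better analysis.

Finally, our upper bound extends to discounting. Let $\Phi^+$ be $\Phi$ with a zero row appended.

**Corollary III.7.** *For $\gamma\in[0,1)$, let $V_i^\gamma=(I-\gamma P_i)^{-1}R_i$. Let $\vartheta$ be the federated discounted TD solution, defined by $\sum_i\Phi^\top D_i(I-\gamma P_i)(V_i^\gamma-\Phi\vartheta)=0$. Then*
$$\max_i\|V_i^\gamma-\Phi\vartheta\|_\infty\le\big(1+2\chi(\Phi^+)\big)\min_\theta\max_i\|V_i^\gamma-\Phi\theta\|_\infty .$$

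## IV. Proofs of Main Results

We first rewrite the limit in terms of flows. A *flow* is a family $w(s,s')\ge0$, $s\ne s'$, whose support is strongly connected and whose inflow equals its outflow at every state. Define
$$(L[w]z)(s)=\sum_{s'\neq s}w(s,s')\big(z(s)-z(s')\big).$$
Balance gives $\mathbf 1^\top L[w]=0$ and
$$f^\top L[w]f=\tfrac12\sum_{s\ne s'}w(s,s')\big(f(s)-f(s')\big)^2. \tag{4}$$
Take flows $w_1,\dots,w_N$ and vectors $U_1,\dots,U_N$. By (4) and A4, the equation
$$\sum_i\Phi^\top L[w_i](U_i-\Phi\theta)=0 \tag{5}$$
has a unique solution, which we denote by $\Theta(w;U)$.

Agent $i$'s stationary flow is $w_i(s,s')=d_i(s)P_i(s,s')$, and $L[w_i]=D_i(I-P_i)$. By (1) and the definition of $\theta_i^*$,
$$\theta^\dagger=\Theta(w;V_1,\dots,V_N)=\Theta(w;\Phi\theta_1^*,\dots,\Phi\theta_N^*). \tag{6}$$

We need six lemmas, all proved in Section V. The first is the key step.

**Lemma IV.1.** *For all flows, $\Theta(w;U)\in\mathcal B(U)$. The set $\mathcal B(U)$ is compact. For every $\theta'\in\mathcal B(U)$ and $\theta\in\mathbb R^d$,*
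$$\operatorname{sp}\big(\Phi(\theta'-\theta)\big)\le\chi\max_i\operatorname{sp}(U_i-\Phi\theta).$$

**Lemma IV.2.** *Every point of $\mathcal B(U)$ is a limit of points $\Theta(w;U)$ with strictly positive symmetric flows.*

**Lemma IV.3.** *If $\Phi$ has $m$ distinct rows, then $\chi\ge m-1$. Equality holds if $m=d+1$. In particular, $\chi=n-1$ for tabular features.*

**Lemma IV.4.** *Under A2, there is a probability vector $p$ such that the stationary flows satisfy $w_i\ge\kappa^{-n}p_i\sum_jw_j$ for all $i$.*

**Lemma IV.5.** *For all $T\geq1$, $\mathbb E\|\bar\theta_T-\theta^\dagger\|^2\le CR_{\max}^2\big(T^{-2}+(NT)^{-1}\big)$.*

**Lemma IV.6.** *Suppose rewards depend only on the state, and each $R_i$ vanishes on a set of $d_i$-probability at least $1-\eta$. Consider this problem and the one obtained by negating all rewards. On at least one of them, any given estimator satisfies*
$$\mathbb E\operatorname{sp}(\hat V-V_1)\ge\big(1-N(T+1)\eta\big)\operatorname{sp}(V_1).$$

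In the constructions below, nothing depends on the action. To prescribe a value function $V_i$, it suffices to set $R_i=(I-P_i)V_i$. Ratios of errors do not change when rewards are rescaled to meet A3.

*Proof of Theorem III.1.* (a) Apply Lemma IV.1 with $\theta'=\theta^\dagger$ and with $\theta$ a minimizer of $\operatorname{Err}$. The triangle inequality gives the first claim. The second follows from Lemma IV.5 and $\operatorname{sp}(\Phi x)\le2\|x\|$.

(b) Let $f=\Phi\theta^\circ$ and $\psi_k=\phi(s_k)-\phi(s_k')$ attain (2). Distribute agents $2,\dots,N$ as evenly as possible among the $d$ pairs $\{s_k,s_k'\}$. Each pair receives at least $\lfloor (N-1)/d\rfloor\ge N/(2d)$ agents. Let $S_i$ be agent $i$'s pair, and let $S_1=\{s_0\}$ for an arbitrary state $s_0$. For $\eta\in(0,1/2]$, let every row of $P_i$ equal
$$\nu_i=(1-\eta)\operatorname{Unif}(S_i)+\eta\operatorname{Unif}(\mathcal S).$$
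Then $A_i=\operatorname{Cov}_{\nu_i}(\phi)\succeq0$. For an agent assigned to pair $k$, this is at least $(1-\eta)\psi_k\psi_k^\top/4$. Hence $A\succeq\lambda_0I$.

For $i\ge2$, let $g_i$ be $f$ clipped to the interval between its two values on $S_i$. Then $g_i=f$ on $S_i$ and $\operatorname{sp}(g_i)\le1$. Set
$$V_1=\zeta(1+1/\chi)\big(f-f(s_0)\mathbf 1\big),\qquad V_i=\zeta(f-g_i)\quad(i\ge2),$$
and take $R_i=V_i$. This satisfies (1), since $P_iV_i=r_i^*\mathbf 1$. Also, $\|R_i\|_\infty\le(1+\chi)\zeta\le R_{\max}$ and $\operatorname{Err}(\zeta\theta^\circ)\le\zeta$. Thus this problem and its negative belong to $\mathfrak F$.

Each $R_i$ vanishes on $S_i$, and $\operatorname{sp}(V_1)=(1+\chi)\zeta$. Apply Lemma IV.6 and let $\eta\to0$.

For the final claim, take $\hat V=\Phi\bar\theta_T$ in (b) and let $T\to\infty$. Lemma IV.5 is uniform over $\mathfrak F$, so $\sup_{\mathfrak F}\operatorname{Err}(\theta^\dagger)\ge(1+\chi)\zeta$. Lemma IV.3 gives the tabular value. ∎

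*Proof of Theorem III.3.* By (6) and Lemma IV.1, all limits lie in the closed set $\mathcal B(V)$. Conversely, take positive symmetric flows $w_i$, and put $P_i(s,s')=\eta w_i(s,s')$ off the diagonal. For small $\eta$, these entries extend to symmetric ergodic chains. Their stationary flows are $(\eta/n)w_i$, and the rewards $(I-P_i)V_i$ satisfy A3. A common scaling of the flows does not change $\Theta$, so Lemma IV.2 completes the proof. ∎

The next two proofs use the *opposed walks* on $[m]$. Agent 1 steps left with probability $1/2$ and right with probability $1/(2\kappa)$. Agent 2 is its mirror image. Each stays put with the remaining probability, and also when a step would leave $[m]$. These chains satisfy A1 and A2. Their stationary distributions are
$$\pi_1(s)=\frac{\epsilon_p\kappa^{-s}}{1-\kappa^{-m}},\qquad\pi_2(s)=\pi_1(m+1-s). \tag{7}$$

*Proof of Theorem III.4.* (a) Let $W=\sum_jw_j$ and $0<c<\kappa^{-n}$. By Lemma IV.4, each $w_i'=w_i-cp_iW$ is a flow, and $\sum_iw_i'=(1-c)W$. Substituting $w_i=cp_iW+w_i'$ into the last expression in (6) gives
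$$\theta^\dagger=c\sum_ip_i\theta_i^*+(1-c)\,\Theta(w';\Phi\theta_1^*,\dots,\Phi\theta_N^*).$$
Lemma IV.1 now yields the claim with constant $c+(1-c)\chi$. Let $c\uparrow\kappa^{-n}$.

(b) For tabular features, $\Phi\theta_j^*$ equals $V_j$ up to a constant. Hence (a) gives $\Pi\le1+K(\epsilon_p)$, which is the upper bound.

For the lower bound, take $2\le m<n$ and start from the opposed walks on $[m]$. Add states $x_1,\dots,x_\ell$, where $\ell=n-m$, and write $x_0$ for state $1$. Let $e_k=1$ for odd $k$ and $e_k=m$ for even $k$. Both agents move from $x_k$ to $x_{k-1}$ with probability one. Both jump from $e_k$ to $x_k$ with probability $\eta^k$, which is deducted from the probability of staying put. For small $\eta$, A1 and A2 hold.

The chain at $\eta=0$ has the unique stationary distribution $\pi_i$, so $d_i\to\pi_i$ as $\eta\to0$. Balance at the added states gives
$$d_i(x_k)=\sum_{j\ge k}\eta^jd_i(e_j)=\eta^k\big(\pi_i(e_k)+o(1)\big).$$
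Thus $d_1(x_k)/d_2(x_k)$ tends to $\kappa^{m-1}$ for odd $k$, and to $\kappa^{-(m-1)}$ for even $k$.

Let $V_1$ be the indicator of $\{x_k:k\text{ odd}\}$ and let $V_2=-V_1$, so that $\operatorname{Opt}\le1$. Put $f=\Phi\theta^\dagger$. The columns of $\Phi$ together with $\mathbf 1$ span $\mathbb R^n$, so (5) implies $\sum_iL[w_i](V_i-f)=0$. At $x_k$, this reads
$$f(x_k)-f(x_{k-1})=(-1)^{k+1}\frac{d_1(x_k)-d_2(x_k)}{d_1(x_k)+d_2(x_k)}\ \longrightarrow\ \frac{\kappa^{m-1}-1}{\kappa^{m-1}+1}.$$
Since $V_1+V_2=0$, we have $\operatorname{Err}(\theta^\dagger)\ge\operatorname{sp}(f)$. Summing over $k$ proves the lower bound.

For the order estimate, note that $\Pi\ge1$ and $1-\kappa^{-n}\le\min\{1,n\epsilon_p\}$. For $n\ge3$, the choice $m=\lceil n/2\rceil$ gives $\Pi\ge\frac n3\tanh(n\epsilon_p/16)$.

(c) Let $\mathcal S=[n]$. Let $\phi(s)$ be the $s$-th unit vector for $s<n$, and let $\phi(n)=0$. Agent $j$ moves to a neighbor closer to $j$ with probability $1/2$, and to each neighbor farther from $j$ with probability $1/(2\kappa)$. Otherwise it stays put. Then A1 and A2 hold, and $d_j(s)\propto\kappa^{-|s-j|}$.

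Since $d_s(s)\ge1/n$, the average flow on each edge is at least $1/(4n^2)$ in each direction. For $f=\Phi x$, (4) and $f(n)=0$ therefore give
$$x^\top Ax\ge\frac1{4n^2}\sum_{s<n}\big(f(s+1)-f(s)\big)^2\ge\frac{\|x\|^2}{4n^4}.$$

Set $V_j(s)=\frac{\zeta}{2k}\big(s-\operatorname{clip}_{[j-k,\,j+k]}(s)\big)$. Comparison with $s\mapsto\zeta s/(2k)$ shows that $\operatorname{Opt}\le\zeta$. The rewards $(I-P_j)V_j$ are bounded by $\zeta$ and vanish when $|s-j|<k$. The remaining states have $d_j$-probability at most $n\kappa^{-k}\le1/(2N(T+1))$. Finally, $\operatorname{sp}(V_1)\ge\zeta(n-1-k)/(2k)$. Lemma IV.6 gives the result. ∎

*Proof of Theorem III.6.* (a) By A4, there are positive distributions $\nu_1,\nu_2$, entrywise within a factor $\kappa$, such that $\Phi^\top(\nu_1-\nu_2)\ne0$. Take $P_i=(1-\eta)I+\eta\mathbf 1\nu_i^\top$ and $R_1=-R_2=\rho\mathbf 1$, where $\rho>0$ may be arbitrarily small. Both value functions are constant, so $\operatorname{Opt}=0$. However,
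$$\theta^*=\tfrac\rho2A^{-1}\Phi^\top(\nu_1-\nu_2),$$
and $A$ is proportional to $\eta$. Let $\eta\to0$.

(b) Use the opposed walks on $[n]$, put $h=n/2$, and give both agents the reward $R(s)=\mathbf 1\{s>h\}$. By (7),
$$r_1^*=q:=\frac1{1+\kappa^h},\qquad r_2^*=1-q,\qquad r^*=\frac12 .$$
For both agents, the flow across the middle edge in either direction is
$$\omega=\frac{\pi_1(h)}{2\kappa}=\frac{\epsilon_p}{2\kappa(\kappa^h-\kappa^{-h})}.$$
Take the single feature $\phi=R$. Normalizing it does not affect the claimed ratio. Then $A_i=\omega$ and $b_i=v_i=r_i^*$. Hence $\theta_1^*=\theta_2^*=q(1-q)/\omega$, whereas $\theta^*=1/(4\omega)$.

(c) Let $f=\Phi\theta^*$. The vector $\sum_i\big[D_i(R-r^*\mathbf 1)-L[w_i]f\big]$ is orthogonal to $\mathbf 1$ and to the columns of $\Phi$, so it is zero. Summing its entries over $s>h$ gives $f(h+1)-f(h)=1/(4\omega)$.

Next, multiply (1) by $D_1$ and sum over the states above $s$. This gives
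$$|V_1(s+1)-V_1(s)|=\frac2{\pi_1(s+1)}\Big|\sum_{y>s}\pi_1(y)\big(R(y)-q\big)\Big|\le\frac{2\kappa}{\epsilon_p}. \tag{8}$$
The same bound holds for $V_2$ by symmetry. Thus $\operatorname{Err}(0)\le2\kappa n/\epsilon_p$, while $\operatorname{Err}(\theta^*)\ge1/(4\omega)-\operatorname{Err}(0)$. ∎

*Proof of Corollary III.7.* Add a state $\partial$ at which all features and values are zero. Define flows by
$$w_i(s,s')=\gamma d_i(s)P_i(s,s'),\qquad w_i(s,\partial)=w_i(\partial,s)=(1-\gamma)d_i(s).$$
With $\Phi^+$ in place of $\Phi$, equation (5) is the equation defining $\vartheta$. A vector $z$ with $z(\partial)=0$ satisfies $\|z\|_\infty\le\operatorname{sp}(z)\le2\|z\|_\infty$. Lemma IV.1 therefore gives, for every $\theta$,
$$\|\Phi(\vartheta-\theta)\|_\infty\le2\chi(\Phi^+)\max_i\|V_i^\gamma-\Phi\theta\|_\infty .$$
The triangle inequality completes the proof. ∎

## V. Proofs of Technical Results

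We begin with a strict form of a standard convexity inequality for Markov generators; compare the complete accretivity of [14].

**Lemma V.1.** *Let $w$ be a flow, and suppose that $z(s)\ge z(s')$ implies $f(s)\ge f(s')$. Then $f^\top L[w]z\ge0$, with equality only if $f$ is constant.*

*Proof.* Write $f=g\circ z$, where $g:\mathbb R\to\mathbb R$ is continuous and nondecreasing. Let $G$ be a primitive of $g$. Balance gives $\sum w(s,s')[G(z(s))-G(z(s'))]=0$. Subtracting this identity,
$$f^\top L[w]z=\sum_{s\ne s'}w(s,s')\int_{z(s')}^{z(s)}\big[g(z(s))-g(x)\big]\,dx .$$
Each integral is nonnegative, whichever endpoint is larger. It is positive if $f(s)\ne f(s')$. Equality therefore forces $f$ to agree at the two ends of every edge of the support, which is strongly connected. ∎

*Proof of Lemma IV.1.* Fix $\theta_0$ and let $z_i=U_i-\Phi\theta_0$. The closure of the cell of $\theta_0$ is the polyhedron
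$$Q=\big\{\theta:\ (U_i-\Phi\theta)(s)\ge(U_i-\Phi\theta)(s')\text{ whenever }z_i(s)\ge z_i(s')\big\}.$$
It is bounded exactly when its recession cone
$$\big\{u:\ (\phi(s)-\phi(s'))^\top u\le0\text{ whenever }z_i(s)\ge z_i(s')\text{ for some }i\big\} \tag{9}$$
is $\{0\}$.

Take $\theta_0=\Theta(w;U)$, let $u$ belong to (9), and put $f=-\Phi u$. Lemma V.1 applies to $f$ and each $z_i$. By (5), the nonnegative numbers $f^\top L[w_i]z_i$ sum to zero. Hence $f$ is constant, and A4 gives $u=0$. Thus $\Theta(w;U)\in\mathcal B(U)$.

The cell of any point of $Q$ is contained in $Q$. Hence $\mathcal B(U)$ is the union of the finitely many bounded polyhedra $Q$, and it is compact.

By convexity, it suffices to prove the inequality when $\theta'$ is a vertex of such a polyhedron. At a vertex, $d$ linearly independent constraints are tight. Each has the form
$$\psi_k^\top\theta'=U_{i_k}(s_k)-U_{i_k}(s_k'),\qquad\psi_k=\phi(s_k)-\phi(s_k').$$
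Therefore $|\psi_k^\top(\theta'-\theta)|\le\max_i\operatorname{sp}(U_i-\Phi\theta)$ for every $k$. The claim follows from (2) by scaling. ∎

*Proof of Lemma IV.2.* Let $\theta_0\in\mathcal B(U)$ and $z_i=U_i-\Phi\theta_0$. Let $e=(i,\{s,s'\})$ range over agents and unordered pairs of distinct states. Orient each pair so that $\rho_e=z_i(s)-z_i(s')\ge0$. Put $\psi_e=\phi(s)-\phi(s')$ and $Z=\{e:\rho_e=0\}$.

Consider the cone generated by $\psi_e$ for $e\notin Z$ and by $\pm\psi_e$ for $e\in Z$. Its polar is (9), which is $\{0\}$. The cone is therefore all of $\mathbb R^d$, so it contains $-\sum_{e\notin Z}\psi_e$. Hence there are $a_e\ge1$ and real $c_e$ with
$$\sum_{e\notin Z}a_e\psi_e=\sum_{e\in Z}c_e\psi_e .$$

Choose symmetric weights $w_e=a_e/\rho_e$ outside $Z$, and $w_e=M\ge1$ on $Z$. Let $H_M=\sum_ew_e\psi_e\psi_e^\top$ and $x=\Theta(w;U)-\theta_0$. Equation (5) becomes $H_Mx=\sum_{e\in Z}c_e\psi_e$. By the Cauchy–Schwarz inequality,
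$$x^\top H_Mx\le\|c\|\sqrt{x^\top H_Mx/M}.$$
Thus $x^\top H_1x\le x^\top H_Mx\le\|c\|^2/M$. Since $H_1$ is positive definite, $x\to0$ as $M\to\infty$. ∎

*Proof of Lemma IV.3.* Order the distinct rows as $y_1,\dots,y_m$ according to a linear functional that separates them. The polyhedron
$$\{\theta:\ (y_{k+1}-y_k)^\top\theta\ge1\text{ for all }k<m\}$$
is nonempty. By A4 it contains no line, so it has a vertex. There, $d$ independent constraints hold with equality, and $\operatorname{sp}(\Phi\theta)\ge m-1$. This proves the lower bound.

If $m=d+1$, any $d$ independent differences form a spanning tree on the $m$ points. Any two points are joined by at most $m-1$ tree edges, so $\chi\le m-1$. Finally, A4 forces $m\ge d+1$, so tabular features have $m=n=d+1$. ∎

*Proof of Lemma IV.4.* The argument is a version for flows of the entrywise perturbation bound in [15]. We use the Markov chain tree theorem [16]. For an irreducible chain $P$, let $\tau_P(s)$ be the sum, over spanning trees directed toward $s$, of the product of their $n-1$ transition probabilities. The theorem states that the stationary distribution is proportional to $\tau_P$.

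Let $P_0$ be the stochastic matrix with off-diagonal entries $\min_iP_i(s,s')$. By A2, $P_0\le P_i\le\kappa P_0$ off the diagonal. Put $w_0(s,s')=\tau_{P_0}(s)P_0(s,s')$ and $Z_i=\sum_s\tau_{P_i}(s)$. Then
$$w_0\le Z_iw_i\le\kappa^nw_0 .$$
With $p_i=Z_i^{-1}/\sum_jZ_j^{-1}$, we obtain $\kappa^{-n}p_i\sum_jw_j\le w_0/Z_i\le w_i$. ∎

*Proof of Lemma IV.5.* We follow the averaging argument of [1]. For stability, we use a second-moment bound of the type used for discounted TD in [17]. By scaling, assume $R_{\max}=1$. Then $\|\phi(s)\|\le1$, $|r_t^i|\le1$, $\lambda\le2$, $\|A^{-1}\|\le1/\lambda$ and $\|\theta^\dagger\|\le2/\lambda$.

Let $\Delta_t=\theta_t-\theta^\dagger$. The update is
$$\Delta_{t+1}=\Delta_t-\beta_t\hat A_t\Delta_t+\beta_tg_t,\qquad \hat A_t=\frac1N\sum_i\phi(s_t^i)\big(\phi(s_t^i)-\phi(\hat s_t^i)\big)^\top,$$
where $g_t$ is the average of the $\delta_t^i$ with $\theta^\dagger$ in place of $\theta_t$. Given the past, $g_t$ has mean $-u_t$, where
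$$u_t=\frac1N\sum_iv_i(r_t^i-r_i^*).$$
Each $r_t^i$ is the mean of $t$ independent rewards, and the agents' samples are independent. Hence
$$\mathbb E\|u_t\|^2\le\frac1{Nt},\qquad\mathbb E\|g_t\|^2\le\frac CN .$$
For fixed $x$, Jensen's inequality and (4) give $\mathbb E\|\hat A_tx\|^2\le2x^\top Ax$.

Writing $a_t=\mathbb E\|\Delta_t\|^2$, we obtain
$$\begin{aligned}a_{t+1}&\le a_t-(2\beta_t-4\beta_t^2)\,\mathbb E[\Delta_t^\top A\Delta_t]-2\beta_t\mathbb E[u_t^\top\Delta_t]+2\beta_t^2\,\mathbb E\|g_t\|^2\\&\le\Big(1-\frac{\lambda\beta_t}2\Big)a_t+\frac{C\beta_t^2}N.\end{aligned}$$
The second line uses $\beta_t\le1/4$, the inequality $2|u^\top\Delta|\le\frac\lambda2\|\Delta\|^2+\frac2\lambda\|u\|^2$, and $1/t\le4\beta_t$.

Unroll this recursion and split the sum at $t/2$. Terms with index $k\le t/2$ are contracted by a factor at most $e^{-\lambda t^{1-\beta}/16}$. For $k>t/2$, use $\beta_k\le2\beta_t$ and the telescoping bound $\sum_{k\le t}\beta_k\prod_{l=k+1}^t(1-\lambda\beta_l/2)\le2/\lambda$. This gives
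$$a_{t+1}\le\Big(a_1+\frac{Ct}N\Big)e^{-\lambda t^{1-\beta}/16}+\frac{Ct^{-\beta}}N.$$
For fixed $\beta$, we have $\sup_{t}t^4e^{-\lambda t^{1-\beta}/16}=O(\lambda^{-4/(1-\beta)})$. Consequently,
$$a_t\le C\big(t^{-4}+t^{-\beta}/N\big). \tag{10}$$

Now write
$$A\Delta_t=\frac{\Delta_t-\Delta_{t+1}}{\beta_t}-u_t+M_{t+1}.$$
Here $M_{t+1}$ is a martingale difference. By conditional independence across agents and (10), $\mathbb E\|M_{t+1}\|^2\le C/N$. Summation by parts gives
$$\sum_{t=1}^T\frac{\Delta_t-\Delta_{t+1}}{\beta_t}=4\Big[\Delta_1-T^\beta\Delta_{T+1}+\sum_{t=2}^T\big(t^\beta-(t-1)^\beta\big)\Delta_t\Big].$$
By (10) and $t^\beta-(t-1)^\beta\le t^{\beta-1}$, this has $L^2$ norm at most $C(1+T^{\beta/2}/\sqrt N)$. The sums of $u_t$ and of $M_{t+1}$ each have $L^2$ norm at most $C\sqrt{T/N}$. Multiplying by $A^{-1}/T$ completes the proof. ∎

*Proof of Lemma IV.6.* This is Le Cam's two-point argument. Couple the two problems so that the states, actions and estimator's randomness coincide. With probability at least $1-N(T+1)\eta$, every observed reward is zero, and the outputs then coincide. On this event,
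$$\operatorname{sp}(\hat V-V_1)+\operatorname{sp}(\hat V+V_1)\ge2\operatorname{sp}(V_1).$$
Taking expectations proves the claim. ∎

## VI. Examples

The values below come from the formulas above, not from simulations.

### A. Effect of the Features

For one feature, the hyperplanes (3) are points. By Theorem III.3, the closure of the set of limits is the interval between the smallest and largest of the slopes
$$\frac{V_i(s)-V_i(s')}{\phi(s)-\phi(s')},\qquad\phi(s)\ne\phi(s').$$
Here $\chi$ is the ratio of the largest to the smallest nonzero gap between feature values.

For aggregation into $m$ groups, Lemma IV.3 gives a price of exactly $m$, however many states there are. No feature map that distinguishes $m$ groups has a smaller price.

### B. Effect of Centering

Take $n=100$ and $\epsilon_p=0.7$, two values used in the experiments of [1], and consider the opposed walks of Theorem III.6. With one feature, the agents have the same solution, and local centering returns it. Shared centering multiplies it by more than $8\times10^{10}$.

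With tabular features, (8) shows that each agent's value function has span below $486$. Under shared centering, the limit has span above $4\times10^{11}$. The cause is that the agents occupy opposite ends of the path. The shared estimate attributes the difference between their average rewards to location, and the rare crossings of the middle edge magnify it.

### C. Effect of Heterogeneity

For $n=100$, Theorem III.4(b) places the tabular price of Algorithm 1 in $[88,100]$ when $\epsilon_p=0.7$, using $m=10$. When $\epsilon_p=0.1$, the choice $m=30$ places it in $[61,100]$. Thus a ten percent mismatch already permits most of the worst-case amplification.

## VII. Conclusions

We determined how far federated average-reward TD learning can fall short of the best common approximation. With a shared average-reward estimate, the ratio is unbounded. With local centering, it is exactly $1+\chi(\Phi)$, and this is minimax optimal when only the pooled problem is required to be well conditioned.

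These are worst-case statements. The constant $\chi$ can be large, so bounds based on conditioning may be better on particular instances. Under A2, we proved optimality among all estimators only up to a logarithmic factor, for tabular features, fixed $\epsilon_p$ and polynomially many samples. Our finite-time bound assumes independent samples, although the results about the limits do not. The exact price when agents take several local steps between communications remains open.
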